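# Counting the Maximally Refined GAI-Decompositions of an Ordinal Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility function has a unique finest GAI structure, whereas the ranking it induces may have several. We ask how many. For $n$ Boolean variables and any degree $2\le k\le n/2$, we show that the largest possible number of maximally refined structures of degree at most $k$ is $2^{(1+o(1))\binom nk}$. On the logarithmic scale, this is the number of all structures of that degree. Without a degree bound, the answer is $2^{(1+o(1))\binom n{\lfloor n/2\rfloor}}$. The lower bounds hold for rankings without ties. In particular, there is a single ranking for which almost every graph is within $o(n^2)$ edges of a maximally refined interaction graph.

## 1 INTRODUCTION

A system that helps a user choose among combinatorial objects needs a compact model of her preferences. Generalised additive independence (GAI) provides one, by writing a utility function as a sum of tables over small sets of variables [8, 2]. These sets form the *structure* of the model. They govern the cost of optimisation, and they are usually read as telling which variables interact.

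When the utility function is fixed, this reading is justified. The tables are not unique [9], but there is a unique finest structure. Bigot, Fargier, Mengin and Zanuttini [4] proposed to fix only the *ranking* of the objects. They introduced preference-preserving refinement, and pointed out that a ranking can have two different maximally refined decompositions. This leaves open whether the ambiguity is marginal, or whether a completely known ranking can leave most of its structure undetermined.

Related work concerns small cases or other notions of equivalence. Christie, McCall and Lonie [5] studied minimal Walsh structures of rank-equivalent functions and classified the functions of three bits. Liefooghe and Verel [15] list all rankings of up to three bits modulo symmetry. Kaznatcheev, Cohen and Jeavons [10, Theorems 4.4 and 4.7] proved a uniqueness result: among Boolean decompositions of degree 2 that agree on all comparisons between objects differing in *one* variable, there is a least interaction graph. We know of no earlier estimate of the number of maximally refined structures of a full ranking.

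In this paper, we determine the logarithm of the largest such number asymptotically, uniformly in the degree. It is as large as the total number of structures allows. For instance, requiring agreement on all comparisons replaces the single graph of [10] by as many as $2^{(1-o(1))\binom n2}$ minimal graphs.

The difficulty is that the number of variables is fixed. Placing constant-size examples on disjoint sets of variables offers only $O(n)$ independent choices, and we need about one bit of choice for each set of $k$ variables. These choices must share variables, yet none of them may alter a single comparison.

Section 2 defines minimal structures, and Section 3 gives a matrix whose many bases will encode the choices. We construct rankings for $k=o(n)$ in Section 4, and for $k$ proportional to $n$ in Section 5. Section 6 derives the main result, and Section 7 concludes.

## 2 GAI-DECOMPOSITIONS AND THEIR STRUCTURES

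The variables are indexed by $X=[n]=\{1,\dots,n\}$, and the set of objects is $\chi=\{0,1\}^n$. We write $x[S]$ for the projection of $x$ onto $S\subseteq X$, and $x^S=\prod_{i\in S}x_i$. A *ranking* $\succeq$ is a complete pre-order on $\chi$. It is *linear* if it has no ties. A function $u:\chi\to\mathbb R$ *represents* $\succeq$ if $x\succeq x'\Leftrightarrow u(x)\ge u(x')$. A *GAI-decomposition* of $u$ is an expression $u(x)=\sum_i u_i(x[S_i])$, and the $S_i$ are its *scopes*.

**Definition 1** (structure). *A* structure *is a nonempty family of subsets of $X$ that is closed under taking subsets. Its* degree *is the largest size of a member. The structure of a decomposition consists of all subsets of its scopes.*

**Definition 2** (minimal structure). *A structure is* feasible *for $\succeq$ if it is the structure of a decomposition of a function representing $\succeq$. It is* minimal *for $\succeq$ if it is feasible and properly contains no feasible structure.*

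Minimal structures are the structures of the maximally refined decompositions of [4]. (We orient refinement so that finer means smaller scopes, as in [4, Section 5].) By counting structures, we disregard the numerical entries of the tables.

**Example 1.** *The ranking*
$$111\succ110\succ101\succ100\succ011\succ001\succ010\succ000$$
*is represented both by $4x_1+x_2+2x_3+2x_1x_2$ and by $6x_1+2x_2+3x_3-2x_1x_3$. Since $110\succ101$ and $001\succ010$, it has no representation of the form $f(x_1)+g(x_2,x_3)$. Hence it has exactly two minimal structures, generated by $\{1,2\},\{3\}$ and by $\{1,3\},\{2\}$.*

Every function has a unique expansion $u=\sum_S c_S(u)x^S$, and its degree is the degree of this polynomial. A table on $S$ is a linear combination of the $x^T$ with $T\subseteq S$. Thus $K$ is feasible if and only if some representation $u$ has $c_S(u)=0$ for all $S\notin K$.

Once $k$ is fixed, we write $N=\binom nk$. We let $\operatorname{top}(K)$ be the family of $k$-sets in $K$, and $\operatorname{top}(u)$ the family of $k$-sets $S$ with $c_S(u)\ne0$.

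**Lemma 1.** *If $u$ has degree at most $k$ and represents $\succeq$, then $\succeq$ has a minimal structure $K$ and a representation $v$, both of degree at most $k$, such that*
$$\operatorname{top}(v)\subseteq\operatorname{top}(K)\subseteq\operatorname{top}(u).$$

*Proof.* The structure generated by the monomials of $u$ is feasible. Take a minimal structure $K$ inside it, and a representation $v$ whose monomials lie in $K$. □

We write $\operatorname{lex}(f_1,\dots,f_p)$ for the ranking that compares objects by $f_1$, then in case of a tie by $f_2$, and so on. Since $\chi$ is finite, it is represented by $\sum_i\varepsilon^if_i$ for small $\varepsilon>0$. The top of this function is contained in $\bigcup_i\operatorname{top}(f_i)$.

**Definition 3.** *$M(n,k)$ is the largest number of minimal structures of degree at most $k$ of a ranking on $\chi$. $M^*(n,k)$ is the largest number of distinct tops among the minimal structures of degree at most $k$ of a linear ranking on $\chi$.*

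Clearly $M^*(n,k)\le M(n,k)$. Also $M(n,1)=1$, because a variable has a nonconstant table in an additive representation exactly when it affects the ranking. We therefore assume $k\ge2$. Throughout, $\log$ has base 2 and $H$ is the binary entropy function.

## 3 A MATRIX WITH MANY BASES

Fix $s\ge4$. Let $A_1$ be the $(s-1)\times s$ matrix of the map $c\mapsto(c_i-c_s)_{i<s}$, and let $A_J$ be its $J$-th Kronecker power. Then $A_J$ has entries in $\{0,\pm1\}$ and full row rank $(s-1)^J$. Its columns are indexed by $[s]^J$. Its kernel is spanned by the indicator vectors of the *lines* of $[s]^J$, that is, of the sets obtained by fixing all coordinates but one.

**Definition 4** (basis, generic vector). *A* basis *is a subset of $[s]^J$ whose columns form a basis of $\mathbb R^{(s-1)^J}$. A vector of that space is* generic *if it lies in no proper subspace spanned by columns of $A_J$.*

Generic vectors form a dense open set that is invariant under nonzero scaling. We shall use two immediate facts:

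- for every vector $\sigma$ and basis $B$, the system $A_Jc=\sigma$ has a solution supported in $B$;
- if $A_Jc$ is generic, then the support of $c$ contains a basis.

These bases are the complements of the spanning trees of a complete colourful complex (see [7]), which Adin [1] counted with torsion weights. We need a lower bound on their unweighted number. The use of symmetry to control the rank of a random set of columns is in the spirit of [14].

**Lemma 2.** *$A_J$ has at least $2^{\gamma(s,J)s^J}$ bases, where*
$$\gamma(s,J)=H\big((1-1/s)^J\big)-H(2/s).$$
*Moreover, $|\gamma|\le1$, and $\gamma(s,J)\to1$ when $s\to\infty$ and $J/s\to\ln2$.*

*Proof.* The claims about $\gamma$ are immediate. Put $p=(1-1/s)^J$. For $0\le j\le J$, select each column of $A_j$ independently with probability $p$, where $A_0=(1)$. Let $W_j$ be the span of the selected columns, and $w_j=\mathbb E\dim W_j/(s-1)^j$. Counting selected columns gives $w_j\le(1-1/s)^{J-j}$.

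We first show that every subspace $U$ satisfies
$$\mathbb E\dim(U\cap W_j)\le w_j\dim U.\tag{1}$$
Identify the column space of $A_j$ with $(\mathbb R^s/\mathbb R\mathbf 1)^{\otimes j}$. This is an absolutely irreducible representation of the product of $j$ symmetric groups on $[s]$, and this group permutes the columns. Choose an invariant inner product. The expectation of the orthogonal projection $P_{W_j}$ commutes with the group, so it is scalar by Schur's lemma. Taking traces shows that the scalar is $w_j$. Now (1) follows from $\dim(U\cap W_j)\le\operatorname{tr}(P_UP_{W_j})$.

The only linear relation among the columns $a_1,\dots,a_s$ of $A_1$ is $\sum_i a_i=0$. The space $W_{j+1}$ is distributed as $\sum_iW^{(i)}\otimes a_i$, for independent copies $W^{(i)}$ of $W_j$. Its dimension is therefore $\sum_i\dim W^{(i)}-\dim\bigcap_iW^{(i)}$. By repeated use of (1), the intersection has expected dimension at most $w_j^s(s-1)^j$. Hence
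$$\frac{\mathbb E\dim W_{j+1}}{s^{j+1}}\ \ge\ \frac{\mathbb E\dim W_j}{s^j}-\frac{\exp(j-J)}s .$$
Summing over $j<J$, with $\mathbb E\dim W_0=p$, gives $\mathbb E\dim W_J\ge(s-1)^J-s^{J-1}$.

Let $T$ be the selected subset of $[s]^J$. Extend a maximal independent subset of $T$ to a basis $B$. Since $\mathbb E|T|=|B|=(s-1)^J$, we have $\mathbb E|T\triangle B|\le2s^{J-1}$. By subadditivity and concavity, the entropy of $T\triangle B$ is at most $s^JH(2/s)$. The pair $(B,T\triangle B)$ determines $T$, whose entropy is $s^JH(p)$. So $B$ has entropy at least $\gamma(s,J)s^J$, which proves the bound. □

In both constructions below, we divide almost all $k$-sets into *cells*, each identified with some $[s]^J$. We then design one ranking whose representations can use any basis in each cell, but essentially cannot use less.

## 4 SUBLINEAR DEGREE

### 4.1 One block

Fix $s\ge4$, and put $J=\lceil s\ln2\rceil$, $\beta=s^J$, $d=(s-1)^J$ and $A=A_J$. There is a nonnegative integer vector $\nu$ such that every point of the cube $\nu+(0,1)^d$ is generic. Indeed, a ball of generic vectors in the positive orthant contains such a cube after sufficient scaling. Let $r=1+\max_l\nu_l$.

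A *block* has $b=r(\beta+1)$ coordinates. Of these, $r$ form a *ruler*, and the others form $r$ *groups*, each identified with $[s]^J$. Accordingly we write $q\in\mathbb R^b$ as $(q^0,q^1,\dots,q^r)$. Let $U\subseteq\mathbb R^b$ be the row space of the linear map
$$q\mapsto(q^0,Aq^1,\dots,Aq^r).$$
Choose $\ell\in U^\perp$ such that $\ell\cdot e\ne0$ for all $e\in\{0,\pm1\}^b\setminus U$. Choose also $\theta\in\mathbb R^b$ such that

- every sum of $i$ distinct coordinates of $\theta^0$ differs from $i$ by less than $1/4$;
- $(A\theta^g)_l$ differs from $\nu_l+1/2$ by less than $1/4$, for all $g\ge1$ and all $l$;
- $\theta\cdot e\ne0$ for every nonzero $e\in\{0,\pm1\}^b$.

This is possible, since the first two conditions define a nonempty open set and the third removes finitely many hyperplanes. The ruler acts as an approximate *standard sequence*, in the sense of conjoint measurement [13].

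**Lemma 3.**

*(i) For any bases $B_1,\dots,B_r$, there is a vector $q$ such that each $q^g$ ($g\ge1$) is supported in $B_g$ and $q\cdot e=\theta\cdot e$ for all $e\in U$.*

*(ii) Suppose that $q\cdot e>0$ for every $e\in U\cap\{0,\pm1\}^b$ with $\theta\cdot e>0$. Then $Aq^g$ is generic for every $g\ge1$.*

*Proof.* For (i), take $q^0=\theta^0$ and solve $Aq^g=A\theta^g$ on $B_g$.

For (ii), let $e$ carry row $l$ of $A$ in group $g$, the value $-1$ on $i$ coordinates of the ruler, and zero elsewhere. Then $e\in U\cap\{0,\pm1\}^b$. The number $\theta\cdot e$ is positive for $i=\nu_l$ and negative for $i=\nu_l+1$, so the same holds for $q\cdot e$. Let $\lambda$ be the mean of the coordinates of $q^0$. Averaging over the choice of the $i$ ruler coordinates gives
$$\lambda\nu_l<(Aq^g)_l<\lambda(\nu_l+1).$$
Thus $\lambda>0$ and $Aq^g/\lambda\in\nu+(0,1)^d$. □

### 4.2 The ranking

We now reuse each block once for every set of $k-1$ earlier variables. The different uses are separated by an alternating sum, as in the parity argument of Minsky and Papert [16] and in the inference of genetic interactions from rank orders [6].

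**Proposition 1.** *Along any sequence with $n\to\infty$, $k\ge2$ and $k/n\to0$, we have $\log M^*(n,k)\ge(1-o(1))N$.*

*Proof.* Divide $X$ into consecutive intervals $D_0,D_1,\dots,D_m$, where $|D_0|<b$ and the others are blocks. Write $D_{<j}=D_0\cup\dots\cup D_{j-1}$. For $j\ge1$, a $(k-1)$-set $R\subseteq D_{<j}$ and a group $G$ of $D_j$, call $\{R\cup\{i\}:i\in G\}$ a *cell*. The cells are disjoint, since each member determines $j$, $R$ and $G$.

Choose a basis in every cell. For $|R|=k-1$, let $q_{j,R}$ be given by Lemma 3(i) for the bases chosen in the $r$ cells of $(j,R)$. For $|R|<k-1$, let $q_{j,R}=\theta$. Define
$$f_j(x)=\sum_{R\subseteq D_{<j},\ |R|\le k-1}(-2)^{|R|}\,x^R\,\big(q_{j,R}\cdot x[D_j]\big),$$
and let $\succeq$ be the ranking
$$\operatorname{lex}\Big(\sum_{i\in D_0}2^ix_i,\ \ell\cdot x[D_1],\dots,\ell\cdot x[D_m],\ f_1,\dots,f_m\Big).$$
It has a representation $u$ of degree at most $k$ whose top meets each cell inside the chosen basis.

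*The ranking is linear and does not depend on the bases.* The criteria before $f_1$ do not involve the bases. Suppose that they do not separate two distinct objects $x,x'$. Then $x[D_0]=x'[D_0]$. Let $D_j$ be the first block on which they differ. By the choice of $\ell$, the vector $e=x[D_j]-x'[D_j]$ lies in $U$. We have $f_i(x)=f_i(x')$ for $i<j$. If $y$ is the number of ones in $x[D_{<j}]$, then
$$f_j(x)-f_j(x')=(\theta\cdot e)\sum_{i=0}^{k-1}\binom yi(-2)^i.\tag{2}$$
The sum is odd, so (2) is nonzero. It is also independent of the bases.

*Every representation $v$ of degree at most $k$ uses a basis in every cell.* Fix $j$ and a $(k-1)$-set $R\subseteq D_{<j}$. For $T\subseteq R$ and $z\in\{0,1\}^b$, let $(T,z)$ be the object equal to $1$ on $T$, to $z$ on $D_j$, and to $0$ elsewhere. Take $e\in U\cap\{0,\pm1\}^b$ with $\theta\cdot e>0$, and write $e=z-z'$ with $z,z'\in\{0,1\}^b$. For $y\le k-1$, the sum in (2) equals $(-1)^y$. Hence
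$$(-1)^{|T|}\big(v(T,z)-v(T,z')\big)>0\qquad\text{for all }T\subseteq R.$$
Summing over $T$, and using $\deg v\le k$, we obtain
$$(-1)^{k-1}\sum_{i\in D_j}c_{R\cup\{i\}}(v)\,e_i>0.$$
Lemma 3(ii) applies to $q_i=(-1)^{k-1}c_{R\cup\{i\}}(v)$. So $\operatorname{top}(v)$ contains a basis in each cell of $(j,R)$.

*Counting.* By Lemma 1 applied to $u$, some minimal structure of degree at most $k$ meets each cell in exactly the chosen basis. Different choices thus give different tops.

There are $\binom{n-g}{k-1}$ sets of size $k$ whose two largest elements differ by $g$, and equally many whose least element is $g$. So the two largest elements differ by at least $b$ in all but a fraction $bk/n=o(1)$ of the $k$-sets. Each such set has the form $R\cup\{i\}$ with $j\ge1$, $R\subseteq D_{<j}$ and $i\in D_j$. The cells cover a fraction $\beta/(\beta+1)$ of all the sets of this form. By Lemma 2,
$$\liminf\frac{\log M^*(n,k)}N\ \ge\ \frac\beta{\beta+1}\,\gamma(s,J).$$
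The right-hand side tends to $1$ as $s\to\infty$. □

## 5 LINEAR DEGREE

When $k$ is proportional to $n$, the cells of Section 4 no longer cover almost all $k$-sets. We use a different construction, in which the choices of bases modify the utility function only outside a set $Z$ of objects. Outside $Z$, a dominant criterion hides the modifications. Inside $Z$, the ranking nearly determines the utility values that we need.

In this section $k\le n/2$, the ratio $k/n$ tends to $\alpha\in(0,1/2]$, and $n$ is large. Fix $s\ge4$ and put
$$b=s^2,\qquad p=b\,\alpha^{b-1}(1-\alpha),\qquad m=\lceil (s\ln2)/p\rceil.$$
Constants, including those in $O(\cdot)$, may depend on $s$ and $\alpha$, but not on $n$.

### 5.1 Cells

Choose disjoint subsets of $X$: a set $D_0$ of size $s$, and *blocks* $D_1,\dots,D_m$ of size $b$. Each block is divided into $s$ *groups* of size $s$. Let $D=D_0\cup\dots\cup D_m$ and $F=X\setminus D$.

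For $i\in F$ we use $\xi_i=2x_i-1$ in place of $x_i$. Thus we expand $v=\sum_S\hat c_S(v)\phi_S$, where $\phi_S=x^{S\cap D}\xi^{S\cap F}$. If $\deg v\le k$ and $|S|=k$, then $c_S(v)=2^{|S\cap F|}\hat c_S(v)$. So both expansions give the same top.

**Definition 5** (cell). *For a $k$-set $S$, let $J(S)$ be the number of blocks $D_j$, $j\ge1$, in which $S$ misses exactly one variable. Call $S$* regular *if $J(S)\ge1$ and none of $D_0,\dots,D_m$ is a subset of $S$. The* cell *of a regular set $S$ consists of all sets obtained by moving each of these $J(S)$ missing variables within its group.*

The cells partition the regular sets. A cell $C$ is identified with $[s]^J$, where $J$ is the common value of $J(S)$ on $C$. For $\deg v\le k$, we put
$$\sigma_C(v)=A_J\big(\hat c_S(v)\big)_{S\in C}.$$

Let $Y\subseteq\{0,1\}^b$ consist of all assignments to a block except $s+1$ of them: the all-ones assignment and, for each group $G$, the assignment that is $0$ on $G$ and $1$ elsewhere. The all-zero assignment belongs to $Y$. Define
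$$Z=\{x: x[D_j]\in Y\text{ for }1\le j\le m\},\qquad Z'=\{x\in Z: x^{D_0}=0\}.$$

**Lemma 4.**

*(i) Let $C$ be a cell and $c\in\ker A_J$. Some function of degree at most $k$ vanishes on $Z$, has coefficients $\hat c_S$ given by $c$ on $C$, and has coefficient zero on every other $k$-set.*

*(ii) There is a constant $\kappa$ such that every $v$ of degree at most $k$ satisfies*
$$\sum_C\|\sigma_C(v)\|_2^2\le\kappa\max_{x\in Z'}v(x)^2.$$

*Proof.* The functions on a block that vanish on $Y$ are spanned by the indicators of the $s+1$ excluded assignments. Equivalently, they are spanned by $z^{[b]}$ and the functions
$$g_G(z)=z^{[b]}-z^{[b]\setminus G}\prod_{i\in G}(z_i-1)=\sum_{i\in G}z^{[b]\setminus\{i\}}+(\text{terms of degree}\le b-2).$$

For (i), it suffices to treat the indicator of a line. Let $S$ lie on the line, and suppose the line moves the missing variable in group $G$ of block $D_j$. Then $g_G(x[D_j])\,\phi_{S\setminus D_j}$ is the required function.

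For (ii), observe that a function $g$ of degree at most $b-1$ vanishing on $Y$ is a combination of the $g_G$. Hence $c_{[b]\setminus\{i\}}(g)$ is constant as $i$ ranges over a group, and $g=0$ if $\deg g\le b-2$. By linear algebra, each of the following quantities is therefore a fixed linear combination of the values of $g$ on $Y$:

(a) $c_T(g)$, for a given $T$ with $|T|\le b-2$ and all $g$ of degree at most $|T|$;

(b) $c_{[b]\setminus\{i\}}(g)-c_{[b]\setminus\{i'\}}(g)$, for given $i,i'$ in one group and all $g$ of degree at most $b-1$.

Also, for $T\subsetneq D_0$, Möbius inversion expresses the coefficient $c_T$ of a function on $\{0,1\}^{D_0}$ without using its value at the all-ones assignment.

Fix a coordinate of $\sigma_C$ and a set $S\in C$. Write $T_j=S\cap D_j$ and $R=S\cap F$. The coordinate specifies one difference of type (b) in each block with $|T_j|=b-1$. Let $\Lambda$ be the tensor product of the following functionals: these differences, the functionals for $c_{T_j}$ on the remaining sets $D_j$ (including $D_0$), and averaging against $\xi^R$ on $F$.

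Consider $S'$ with $|S'|\le k$. Then $\Lambda(\phi_{S'})=0$ unless $S'\cap F=R$ and $|S'\cap D_j|\ge|T_j|$ for all $j\ge0$. Since $|S|=k$, these inequalities must then be equalities, so each factor of $\Lambda$ is applied within its range of validity. It follows that $\Lambda(v)$ is exactly the chosen coordinate of $\sigma_C(v)$.

By construction,
$$\Lambda(v)=\sum_z w(z)\,\hat v_z(R),\qquad\text{where}\quad \hat v_z(R)=\mathbb E_\xi\big[v(z,\xi)\,\xi^R\big].$$
Here $z$ ranges over the projections of $Z'$ onto $D$, and the weights $w$ come from a finite list independent of $n$. By Cauchy–Schwarz, $\Lambda(v)^2\le O(1)\sum_z\hat v_z(R)^2$. Each $R$ arises for at most $2^{|D|}$ coordinates over all cells. Finally, Parseval's identity gives $\sum_R\hat v_z(R)^2\le\max_{Z'}v^2$ for each of the at most $2^{|D|}$ values of $z$. □

### 5.2 The ranking

For $1\le J\le m$, fix a vector $c^J$ such that $\|c^J\|_1=1$ and $A_Jc^J$ is generic. For each cell put $h_C=\sum_{S\in C}c^J_S\phi_S$, so that $|h_C|\le1$.

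There are at most $N$ cells. For independent uniform signs $\eta_C$, Hoeffding's inequality shows that $|\sum_C\eta_Ch_C(x)|>\sqrt{2nN}$ has probability at most $2\exp(-n)$ for each $x$. As $2^{n+1}\exp(-n)<1$, we can fix signs for which this happens at no object. Put
$$r=\lfloor n/10\rfloor,\qquad \tau=\frac r{2\sqrt{2nN}},\qquad h=\tau\sum_C\eta_Ch_C.$$
Then $|h|\le r/2$ and $\tau^{-2}=O(N/n)$.

Since $k\le n/2$ and $n$ is large, we can choose disjoint sets $R_0,P,Q\subseteq F$ of sizes $k-1$, $2r$ and $2r$. Define
$$\rho=\xi^{R_0},\qquad a=\tfrac12\sum_{i\in P}\xi_i,\qquad t=\tfrac12\sum_{i\in Q}\xi_i,\qquad u_0=\rho\,a+x^{D_0}\,t+h.$$
The first two terms of $u_0$ will serve as a ruler. They involve no variable of a block, so
$$\sigma_C(u_0)=\eta_C\,\tau A_Jc^J.\tag{3}$$
Moreover, $\deg u_0\le k$, and $|u_0|\le3r/2$ on $Z'$.

Let $\operatorname{bin}(x)=\sum_i2^ix_i$. Let $L$ equal $0$ on $Z$ and $1+\operatorname{bin}$ elsewhere, so that $\deg L\le|D|+1<k$. Our ranking is
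$$\succeq\ =\ \operatorname{lex}(L,u_0,\operatorname{bin}).$$
It is linear. For $x,x'\in Z$, the inequality $u_0(x)>u_0(x')$ implies $x\succ x'$.

**Lemma 5.** *If $v$ has degree at most $k$ and represents $\succeq$, then there are $\lambda>0$ and $\mu$ such that $|(v-\mu)/\lambda-u_0|<6$ on $Z'$.*

*Proof.* Call an object a *probe* if it is $1$ on $D_0$ and $0$ on $D_1,\dots,D_m$. Probes belong to $Z$. Every regular set meets a block, so $h$ vanishes on probes, and there $u_0=t+\rho a$.

For integers $a,t\in[-r,r]$, consider the probes with these values of $a$ and $t$. Let $\Delta(a,t)$ be the mean of $v$ over those with $\rho=1$, minus its mean over those with $\rho=-1$. The former have $u_0=t+a$, and the latter have $u_0=t-a$.

Equivalently, $\Delta(a,t)$ is twice the mean of $\rho v$ over all these probes. As $|R_0|=k-1$, averaging $\rho v$ over the variables in $R_0$ leaves a function of degree at most $1$. The mean of $\xi_i$ is $a/r$ for $i\in P$, and the means of the other variables do not depend on $a$. Therefore
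$$\Delta(a,t)=2\lambda a+\psi(t)$$
for some number $\lambda$ and function $\psi$. Since $v$ represents $\succeq$, we have $\Delta(1,t)>0>\Delta(-1,t)$. Hence $\lambda>0$ and $|\psi(t)|<2\lambda$.

Let $\mu$ be the value of $v$ at a probe with $a=t=0$. Take $x\in Z'$, and put $y=u_0(x)$ and $j=\lfloor y/2\rfloor$. For large $n$ we have $|j|+2\le r$.

The quantity $\Delta(j+2,j)$ compares probes with $u_0=2j+2>y$ against probes with $u_0=-2<0$. So
$$v(x)-\mu<\Delta(j+2,j)<2\lambda(j+3)\le\lambda(y+6).$$
Likewise, $\Delta(j-1,j)$ compares probes with $u_0=2j-1<y$ against probes with $u_0=1>0$. So
$$v(x)-\mu>\Delta(j-1,j)>2\lambda(j-2)>\lambda(y-6).\qquad\square$$

**Proposition 2.** *Along any sequence with $n\to\infty$, $k\le n/2$ and $k/n\to\alpha>0$, we have $\log M^*(n,k)\ge(1-o(1))N$.*

*Proof.* *Every representation $v$ of degree at most $k$ uses a basis in all but $O(N/n)$ cells.* Applying Lemma 4(ii) to the function bounded in Lemma 5 gives
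$$\sum_C\|\sigma_C(v)/\lambda-\sigma_C(u_0)\|_2^2\le36\kappa.$$
There is a constant $\delta>0$ such that, for each $1\le J\le m$, all vectors within distance $\delta$ of $A_Jc^J$ are generic. By (3), each cell with non-generic $\sigma_C(v)$ contributes at least $\delta^2\tau^2$ to the sum. There are therefore $O(\tau^{-2})=O(N/n)$ such cells.

*Every choice of bases is available.* Choose a basis $B_C$ in each cell. The system $A_Jc=\sigma_C(u_0)$ has a solution supported in $B_C$, which differs from the coefficients of $u_0$ on $C$ by a kernel vector. By Lemma 4(i), there is a function $u_1$ of degree at most $k$ that equals $u_0$ on $Z$ and satisfies $\operatorname{top}(u_1)\cap C\subseteq B_C$ for all $C$. Distinct objects have the same value of $L$ only if both lie in $Z$. Hence $\operatorname{lex}(L,u_1,\operatorname{bin})$ is still $\succeq$.

The functions $L$ and $\operatorname{bin}$ have empty tops. So Lemma 1 gives a minimal structure $K$ of degree at most $k$ with $K\cap C\subseteq B_C$ for all $C$. By the first step, equality holds in all but $O(N/n)$ cells.

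*Counting.* Given $\operatorname{top}(K)$, we know $B_C$ whenever $K\cap C$ is a basis. Each of the $O(N/n)$ other cells allows at most $2^{s^m}$ possibilities. Thus each top arises from at most $2^{O(N/n)}$ choices, and Lemma 2 yields
$$\log M^*(n,k)\ \ge\sum_{S\text{ regular}}\gamma(s,J(S))-O(N/n).$$
For a uniform $k$-set $S$, the set $S\cap D$ converges in distribution to a random subset containing each element independently with probability $\alpha$. With the expectation taken under this limiting distribution,
$$\liminf\frac{\log M^*(n,k)}N\ \ge\ \mathbb E\big[\mathbf 1_{\text{regular}}\cdot\gamma(s,J)\big].\tag{4}$$

It remains to let $s\to\infty$. The variable $J$ is binomial with mean $mp\in[s\ln2,\,s\ln2+1]$, so $J/s\to\ln2$ in probability by Chebyshev's inequality. The probability of containing one of $D_0,\dots,D_m$ is at most
$$\alpha^s+m\alpha^b=\alpha^s+\frac{mp}b\cdot\frac\alpha{1-\alpha}\le2^{-s}+\frac{s\ln2+1}{s^2},$$
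which tends to $0$. By Lemma 2, the right-hand side of (4) tends to $1$. □

## 6 COUNTING MINIMAL STRUCTURES

For the upper bound we count all structures. A structure is determined by the antichain of its maximal members. Kleitman [11] proved that the number of antichains of subsets of $[n]$ is $2^{(1+o(1))\binom n{\lfloor n/2\rfloor}}$. We need the analogous bound for sets of size at most $k$, for which we claim no novelty. The proof is the method of Kleitman and Winston [12], as applied to antichains in [3].

**Lemma 6.** *Uniformly for $2\le k\le n/2$, there are at most $2^{(1+o(1))N}$ structures of degree at most $k$.*

*Proof.* Let $\mathcal P$ be the family of sets of size at most $k$, listed in a fixed order. Each ratio $\binom n{k-i}/\binom nk$ is nondecreasing in $k$. So $|\mathcal P|/N\le2^n/\binom n{\lfloor n/2\rfloor}=O(\sqrt n)$.

Given an antichain $\mathcal I\subseteq\mathcal P$, start with $\mathcal F=\mathcal P$ and $\mathcal I_0=\emptyset$. While some member of $\mathcal F$ has more than $n^{3/4}$ proper supersets in $\mathcal F$, delete the first such member $S$. If $S\in\mathcal I$, also add $S$ to $\mathcal I_0$ and delete its supersets from $\mathcal F$.

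At the end, $\mathcal I_0\subseteq\mathcal I\subseteq\mathcal I_0\cup\mathcal F$. The procedure can be replayed from $\mathcal I_0$, so $\mathcal I_0$ determines $\mathcal F$. Since $|\mathcal I_0|\le n^{-3/4}|\mathcal P|$, there are at most $2^{|\mathcal P|H(n^{-3/4})}=2^{o(N)}$ possibilities for $\mathcal I_0$.

Let $V$ be the number of members of the final $\mathcal F$ on a uniformly random maximal chain of subsets of $[n]$. Given that $S\in\mathcal F$ is on the chain, a fixed proper superset in $\mathcal P$ is on it with probability at most $1/(n-|S|)\le2/n$. From $V\le1+\binom V2$ we get $\mathbb EV\le1+2n^{-1/4}\,\mathbb EV$. As $\mathbb EV\ge|\mathcal F|/N$, it follows that $|\mathcal F|\le(1+o(1))N$. The antichain is determined by $\mathcal I_0$ and a subset of $\mathcal F$, which proves the bound. □

**Theorem 1.** *As $n\to\infty$, uniformly for $2\le k\le n$,*
$$\log M(n,k)=(1+o(1))\binom n{\min(k,\lfloor n/2\rfloor)},$$
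*and the lower bound is attained by linear rankings. In particular, the largest total number of minimal structures of a ranking satisfies $\log M(n,n)\sim2^n\sqrt{2/(\pi n)}$.*

*Proof.* Every sequence of pairs $(n,k)$ with $n\to\infty$ and $2\le k\le n/2$ has a subsequence along which $k/n$ converges. Proposition 1 or Proposition 2 applies to that subsequence. Hence
$$\log M^*(n,k)\ge(1-o(1))N\quad\text{uniformly for }2\le k\le n/2.\tag{5}$$
Lemma 6 gives the matching upper bound on $M(n,k)$. For larger $k$, the lower bound follows from (5) at degree $\lfloor n/2\rfloor$, and the upper bound is Kleitman's theorem. □

The minimal structures of such a ranking cannot be small variations on one structure.

**Corollary 1.** *Let $2\le k=k(n)\le n/2$. There are linear rankings, one for each $n$, with the following properties.*

*(i) All but a fraction $o(1)$ of the families of $k$-sets differ in only $o(N)$ members from the top of a minimal structure of degree at most $k$.*

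*(ii) There are two minimal structures of degree $k$ that each contain $(1/2+o(1))N$ sets of size $k$, and share only $o(N)$ of them.*

*Proof.* Take a ranking attaining $M^*(n,k)$. Let $f(\mathcal E)$ be the Hamming distance from a uniformly random family $\mathcal E$ of $k$-sets to the nearest of these tops. Changing one of the $N$ independent memberships changes $f$ by at most $1$. The bounded differences inequality gives $\Pr[f=0]\le\exp(-2(\mathbb Ef)^2/N)$. By (5), $\Pr[f=0]\ge2^{-o(N)}$, so $\mathbb Ef=o(N)$. Markov's inequality gives (i).

With probability tending to $1$, both $\mathcal E$ and its complement satisfy the conclusion of (i) and have $(1/2+o(1))N$ members. This gives (ii). □

## 7 CONCLUSION

We have shown that a single linear ranking of Boolean objects can have as many maximally refined GAI structures as there are structures, on the logarithmic scale. This holds for every degree from 2 upwards, although uniqueness holds in degree 1 and for every fixed utility function.

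For learning, this means that structure can remain undetermined even after all comparisons have been observed. By Corollary 1, two learners may both return an exact and maximally refined model of degree 2, and yet disagree on whether $X_i$ and $X_j$ interact for almost every pair. Minimising the degree does not remove the ambiguity, since the rankings of Sections 4 and 5 have no representation of degree below $k$.

Our proofs determine only the leading term of $\log M(n,k)$. The next term is open, already for $k=2$. It would also be useful to know how many minimal structures a typical ranking of degree $k$ has, and which conditions on a ranking restore uniqueness.
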